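# An Exponential Barrier for Black-Box Pools of Aggregation Rules in Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

MixTailor (Ramezani-Kebrya et al., 2022) defends distributed training by drawing one of $M$ aggregation rules at random. Suppose all outputs have norm at most one, an attack corrupts at most $q$ of them, and the others have margin $\gamma$ along the gradient. Then the mixture descends whenever $M/q>1+1/\gamma$.

We ask how far this condition can be relaxed by a server that observes all $M$ outputs, and nothing else, at models of its choice. The corrupted rules may change between rounds. For fixed parameters with $\lceil M/q\rceil<1+\sqrt{\gamma^{-2}-1}$, we prove that every such server needs $\exp(\epsilon^{-\Omega(1)})$ rounds to reach an $\epsilon$-stationary point of a worst-case smooth nonconvex objective, in dimension polynomial in $1/\epsilon$. Hence no server of this kind that uses polynomially many rounds lowers the MixTailor threshold by more than $1+\gamma$, or by more than $\gamma$ when $q$ divides $M$.

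For smooth strongly convex objectives, we show that $M>2q$ suffices given enough rounds. In high dimension and with bounded condition number, a corrupted fraction $t\gamma<1/2$ with $t$ large costs $\exp(\Theta(t^2))$ rounds, up to a logarithmic factor in the exponent.

## 1 Introduction

Large models are trained by many workers, and some of those workers may be hostile. The server therefore combines their gradients with a robust aggregation rule (Blanchard et al., 2017). An adversary who knows the rule can often tailor an attack to it (Fang et al., 2020; Xie et al., 2020).

MixTailor responds with a pool of rules and a random choice among them. Its guarantee treats the rules as black boxes (Ramezani-Kebrya et al., 2022, Proposition 1). If at most $q$ of the $M$ rules fail and the rest keep a margin $\gamma$, the expected update is a descent direction provided that
$$
\frac Mq>1+\frac1\gamma. \tag{1}
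$$

For small $\gamma$, this demands far more than a majority of good rules. The demand might seem to be an artifact of random selection. A server could evaluate every rule, compare outputs across rounds, probe nearby models, or backtrack. In this paper, we show that for nonconvex objectives these options barely move the threshold unless the server spends exponentially many rounds.

### 1.1 Summary of contributions

All results concern the black-box model of Section 2, in which the corrupted rules may change between rounds.

- For smooth nonconvex objectives, we prove a lower bound of $\exp(\epsilon^{-\Omega(1)})$ rounds when $\lceil M/q\rceil<1+\sqrt{\gamma^{-2}-1}$. Under (1), $O(\epsilon^{-2})$ rounds suffice.
- We obtain the same barrier for a server that sees every worker's message, when honest gradients have worst-case relative error and the Byzantine identities change.
- For smooth strongly convex objectives, we show that a majority of good rules is necessary and sufficient. For bounded condition number, we determine the cost of going far beyond (1), up to a logarithmic factor in the exponent.

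### 1.2 Related work

**Robust aggregation.** Measuring resilience by the angle to the gradient goes back to Blanchard et al. (2017). Bareilles et al. (2026) and Cambus et al. (2026) study the limits of a single aggregation step. Our bounds apply to the whole training procedure.

**Lower bounds for Byzantine optimization.** Karimireddy et al. (2021) prove an error floor for permutation-invariant algorithms under additive noise. Dorfman et al. (2024) recover convergence when identities change rarely. The closest threshold result is the breakdown point $1/(2+B^2)$ of Allouah et al. (2023), where $B$ measures relative gradient dissimilarity. It comes from two indistinguishable objectives, with fixed identities and honest deviations that average to zero. Our problem has no error floor, and our lower bound uses exponentially many objectives. We know of no earlier polynomial-to-exponential transition in the fraction of corrupted rules.

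**Inexact oracles.** With exact gradients, the dimension-free complexity of reaching a stationary point is $\Theta(\epsilon^{-2})$ (Carmon et al., 2020). Gaucher et al. (2026) model one robust rule as an inexact gradient oracle. Superpolynomial lower bounds are known for erroneous value oracles (Singer and Vondrák, 2015) and for nonsmooth objectives (Kornowski and Shamir, 2021). Like those works, we make the answers independent of a hidden parameter. Our strongly convex trade-off resembles the time–accuracy trade-offs for learning halfspaces with a margin (Birnbaum and Shalev-Shwartz, 2012; Diakonikolas et al., 2019).

**Geometric tools.** The simplex obstruction to a common direction is classical in spatial voting (Greenberg, 1979). We also use dyadic representations of thresholds, as in Dwork et al. (2010), the lemma of Johnson and Lindenstrauss (1984), and the spirals with which Nash (1954) realized prescribed metrics.

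***Notation:*** *$\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $[N]=\{1,\dots,N\}$, and $[a,b]$ for the segment between two vectors.*

## 2 Pools of rules, informed adversary, and server

Fix integers $1\le q<M$ and a margin $0<\gamma<1$.

**Definition 1.** An *answer* is a tuple $(u_1,\dots,u_M)$ of vectors of norm at most one. Rule $m$ is *good* for a vector $g$ if $\langle u_m,g\rangle\ge\gamma\|g\|$. The answer is *valid* for $g$ if at least $M-q$ rules are good.

The MixTailor condition is originally written $M/q>1+\lambda L/\beta$. There $\lambda$ bounds the expected outputs of the corrupted rules, $L$ bounds the gradient, and $\beta$ is a lower bound on the inner products of the other expected outputs with the gradient. Bounded outputs cannot keep a fixed $\beta>0$ near a stationary point, so we read the condition at each model $w$ separately. Taking $\lambda=1$, $L=\|\nabla F(w)\|$ and $\beta=\gamma L$ gives (1).

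We bound the good outputs too, and we give the server the expected outputs without noise. Both choices strengthen our lower bounds. They are assumptions of our upper bounds.

### 2.1 Informed adversary

In each round the server queries a model $w\in\mathbb R^d$. The adversary knows the objective $F$ and the history, but not the server's future random choices. It returns any answer that is valid for $\nabla F(w)$.

### 2.2 Knowledge of the server

The server knows $M,q,\gamma$ and the class of objectives. It sees all $M$ outputs with their labels. It may use randomness, unlimited memory and unlimited computation. We count only rounds.

**Remark 1.** The lower bounds limit what follows from the hypothesis of the MixTailor guarantee. They do not assert that a particular pool, such as Krum together with medians, can be driven to every valid answer. They also do not cover a server with trusted data or loss values.

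## 3 Mixed aggregation and exhaustive search

Let $\mathcal F_d$ consist of the functions $F:\mathbb R^d\to[0,\infty)$ with 1-Lipschitz gradient and $F(0)\le1$. A point is *$\epsilon$-stationary* if $\|\nabla F\|\le\epsilon$ there. The server *reaches* such a point if it queries one. It need not recognize the point, and a final output can be counted as one more query.

The following elementary bounds are our benchmarks. Part (a) is the MixTailor guarantee with a rate.

**Proposition 1.** *Let $F\in\mathcal F_d$ and $K=\lceil2/(\gamma\epsilon)^2\rceil$. An $\epsilon$-stationary point can be reached*

- *(a) in $1+2/(\rho\epsilon)^2$ expected rounds by random mixing if (1) holds, where $\rho=\gamma-(1+\gamma)q/M>0$;*
- *(b) in $MK$ rounds if some unknown rule is good in every round;*
- *(c) in $M^K$ rounds with no further assumption.*

*Proof.* See Appendix A.1.

## 4 Theoretical limits

### 4.1 Nonconvex objectives

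Our main result shows that an exponential cost, as in part (c), is unavoidable just below the threshold (1).

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$
k:=\lceil M/q\rceil<1+\sqrt{\gamma^{-2}-1}, \tag{2}
$$
*and let $\epsilon>0$ be sufficiently small in terms of $k$ and $\gamma$. Then there is a dimension $d\le\epsilon^{-O(k)}$ such that, for every server and every $T$, some infinitely differentiable $F\in\mathcal F_d$ and some adversary satisfy*
$$
\Pr(\text{the server reaches an $\epsilon$-stationary point within $T$ rounds})\le T\exp(-\epsilon^{-c}).
$$

*Proof.* See Appendix A.2.

**Remark 2.** Since $\sqrt{\gamma^{-2}-1}>1/\gamma-\gamma$, condition (2) holds whenever $M/q\le1/\gamma-\gamma$. If $q$ divides $M$, it holds whenever $M/q\le1+1/\gamma-\gamma$, so at most one integer ratio satisfies neither (1) nor (2).

For example, take $M=64$, the pool size in the MixTailor experiments, and $\gamma=0.3$. Mixing tolerates $q=14$, while $q=16$ forces every server to take exponentially many rounds. By Proposition 1(b), this hardness depends on the adversary changing its targets.

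We outline the construction. To confuse the server at one point, it suffices to place $k$ candidate gradients at the vertices of a simplex. The difficulty is to maintain this confusion at every point with gradients of smooth, nonnegative functions.

We use exponentially many softmax losses. At each model, we sort them into $k$ classes by quantiles of the softmax distribution. In a moving $k$-dimensional projection, their gradients lie near a fixed star-shaped set, and one answer is valid for that whole set. We then embed the parameter space in a larger space so that the other gradient components become negligible. The result is an answer at every point that is valid for all but $k-1$ of the objectives.

### 4.2 Workers with inexact gradients

The construction also applies when there is no pool and the server sees all messages.

**Corollary 1.** *Suppose $n$ workers share an objective $F\in\mathcal F_d$. In each round, at most $f$ of them send arbitrary vectors, where $1\le f<n$ and the set may change. Every other worker sends an adversarially chosen vector $x$ with*
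$$
\|x-\nabla F(w)\|\le\sqrt{1-\gamma^2}\,\|\nabla F(w)\|.
$$
*Then Proposition 1(a) and Theorem 1 hold with $(M,q)=(n,f)$, under (1) and (2) respectively.*

*Proof.* See Appendix A.3.

Thus a relative error below one, which gradient descent tolerates, can make the Byzantine fraction that is tolerable in polynomially many rounds arbitrarily small.

### 4.3 Strongly convex objectives

Let $t=\max\{1,q/(\gamma M)\}$. Condition (1) implies $t=1$. We now require the server to identify the minimizer.

**Theorem 2.** *Let $M>2q$. Suppose $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu$ and $L$ are known, and put $\kappa=L/\mu$. Suppose its minimizer lies in a known ball of radius $R$. For $0<\epsilon<R$, a deterministic server outputs a point within $\epsilon$ of the minimizer after at most*
$$
\lceil\log_2(R/\epsilon)\rceil\,(2M\kappa/\gamma)^{O(t^2\kappa\log(2\kappa))}
$$
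*rounds, in every dimension. If $M\le2q$, no server achieves this accuracy with worst-case probability above $1/2$, in any number of rounds.*

*Proof.* See Appendix A.4.

The algorithm exploits an attack that stalls the mixture. Such an attack must make some output point strongly against the gradient, and reversing that output gives a long descent step. The server searches over the few rounds in which to do so. The exponent $t^2$ is necessary already for $\kappa=1$.

**Theorem 3.** *Suppose $s=\lfloor(t/512)^2\rfloor\ge1$, and let $d=16s\lceil M/q\rceil$ and $R>0$. For every $T$-round server, there are an objective $F(w)=\frac12\|w-w^*\|^2$ on $\mathbb R^d$ with $\|w^*\|=R$ and an adversary for which the output is within $R/2$ of $w^*$ with probability at most $(T+1)2^{-s}$.*

*Proof.* See Appendix A.5.

**Remark 3.** For bounded $\kappa$, large $t$ and $M>2q$, halving the distance to the minimizer in high dimension therefore takes between $\exp(\Omega(t^2))$ and $\exp(O(t^2\log(M/\gamma)))$ rounds.

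## 5 Conclusions and future work

On smooth nonconvex objectives, choosing a rule at random tolerates almost as many changing corruptions as any black-box server with polynomially many rounds. A substantial improvement requires more information about the rules, the objective or the attack.

The parameters between (1) and (2) remain open, as does the best exponent $c$ in Theorem 1, which is at most 2. We also do not know whether the exponential dependence on $\kappa$ in Theorem 2 is necessary.

## References

- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.
- G. Bareilles, W. Bouaziz, J. Fageot, E.-M. El-Mhamdi. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.
- A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. *NeurIPS*, 2012.
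- P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.
- M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
- R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- M. Fang, X. Cao, J. Jia, N. Gong. Local model poisoning attacks to Byzantine-robust federated learning. *USENIX Security*, 2020.
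- R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 1979.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *NeurIPS*, 2021.
- J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 1954.
- A. Ramezani-Kebrya, I. Tabrizian, F. Faghri, P. Popovski. MixTailor: Mixed gradient aggregation for robust learning against tailored attacks. arXiv:2207.07941, 2022.
- Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
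- C. Xie, O. Koyejo, I. Gupta. Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation. *UAI*, PMLR 115, 2020.

## A Appendix

### A.1 Proof of Proposition 1

Start at the origin. If $\|u\|\le1$, $\|\nabla F(w)\|>\epsilon$ and $\mathbb E\langle u,\nabla F(w)\rangle\ge\theta\|\nabla F(w)\|$ with $\theta>0$, then smoothness gives
$$
\mathbb E F(w-\theta\epsilon u)<F(w)-\theta^2\epsilon^2/2.
$$
A uniformly chosen output satisfies this with $\theta=\rho$. Summing until the first stationary query, and using $F\ge0$ and $F(0)\le1$, proves (a).

A good output satisfies it with $\theta=\gamma$. So any path that follows good rules contains an $\epsilon$-stationary point among its first $K$ points. For (b), run each rule separately. For (c), query the first $K$ levels of the tree that branches over all $M$ outputs. ∎

### A.2 Proof of Theorem 1

Put $\gamma_0=(1+(k-1)^2)^{-1/2}$. Condition (2) says that $\gamma<\gamma_0$. Set
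$$
\delta=(\gamma_0-\gamma)/6 .
$$

**Conventions.** Let $D$ be a large integer and $N=2^D$. Asymptotic estimates refer to $D\to\infty$ with $k$ and $\gamma$ fixed. They are uniform in all points and indices.

We write "poly" for a bound $CD^a$. The constant $C$ may depend on $k$, $\gamma$ and the order of the derivative being bounded. The exponent $a$ depends only on that order. A smooth map is *tame* if its values, and its derivatives of each order along unit vectors, are bounded by poly.

Sums, products and compositions of tame maps are tame. So is the inverse of a tame matrix, provided the inverse has norm at most poly. We also use the following fact.

> **Softmax fact.** Let $\pi_j(y)=e^{\phi_j(y)}/\sum_i e^{\phi_i(y)}$, where the $\nabla\phi_j$ are tame. Then every derivative of $\pi_j$ is bounded by $\mathrm{poly}\cdot\pi_j$, and every derivative of $\sqrt{\pi_j}$ by $\mathrm{poly}\cdot\sqrt{\pi_j}$.

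This follows by induction on the order from $\nabla\ln\pi_j=\nabla\phi_j-\sum_i\pi_i\nabla\phi_i$. The bounds do not depend on the number of indices.

**The star.** Choose unit vectors $e,s_1,\dots,s_k\in\mathbb R^k$ with $s_i\perp e$ and $\langle s_i,s_j\rangle=-1/(k-1)$ for $i\ne j$. Then $\sum_i s_i=0$. Define
$$
\mathcal S=\bigcup_{i=1}^k[e,s_i],\qquad v_j=\gamma_0\big(e-(k-1)s_j\big).
$$
Each $v_j$ is a unit vector, and $\langle v_j,e\rangle=\langle v_j,s_i\rangle=\gamma_0$ for $i\neq j$. Hence
$$
\|p\|\le1\quad\text{and}\quad\langle v_j,p\rangle=\gamma_0\qquad\text{for all }p\in[e,s_i]\text{ and }j\ne i. \tag{3}
$$

The first lemma gives losses whose projected gradients lie near the star.

**Lemma 1.** *There are $d_0=O(D^5)$, smooth functions $H_1,\dots,H_N\ge0$ on $\mathbb R^{d_0}$, and a tame map $A:\mathbb R^{d_0}\to\mathbb R^{d_0\times k}$ with the following properties.*

1. *$H_\ell(0)=\ln N$, each $\nabla H_\ell$ is tame, and both $\|\nabla H_\ell\|$ and $\|A\|$ are $O(\sqrt D)$.*
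2. *For every $y$, all but at most $k-1$ indices $\ell$ satisfy*
$$
\operatorname{dist}\big(A(y)^\top\nabla H_\ell(y),\,\mathcal S\big)\le\delta+o(1).
$$

We call the indices in item 2 *regular at $y$*.

*Proof.* Index coordinates by the dyadic intervals of $[N]$. Let $x_\ell$ indicate the $D+1$ intervals that contain $\ell$. Let $b_m$ indicate a partition of $\{m,\dots,N\}$ into at most $D+1$ dyadic intervals. Then $\langle b_m,x_\ell\rangle=\mathbf 1\{m\le\ell\}$.

The Johnson–Lindenstrauss lemma maps any $2N$ vectors linearly into dimension $O(\zeta^{-2}\log N)$, changing each inner product $\langle a,b\rangle$ among them by at most $\zeta\|a\|\|b\|$. Apply it with $\zeta=D^{-2}$ and keep the same names. The vectors now lie in dimension $d_0=O(D^5)$, have norm $O(\sqrt D)$, and satisfy
$$
\langle b_m,x_\ell\rangle=\mathbf 1\{m\le\ell\}+O(1/D). \tag{4}
$$

Define
$$
\alpha_\ell(y)=\frac{e^{-\langle x_\ell,y\rangle}}{\sum_j e^{-\langle x_j,y\rangle}},\qquad H_\ell=-\ln\alpha_\ell .
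$$
Then $\nabla H_\ell=x_\ell-\sum_j\alpha_jx_j$, and the claims about $H_\ell$ follow from the softmax fact.

Fix a smooth $h:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\int h=1-\delta$, and set
$$
p(x)=e+\sum_{i=1}^k h(kx-i+1)(s_i-e).
$$
This curve maps $[(i-1)/k,\,i/k]$ into $[e,s_i]$, and $\int_0^1p=\delta e$. Let
$$
Q_\ell=\sum_{j<\ell}\alpha_j,\qquad p_\ell(y)=\int_0^1p(Q_\ell+\tau\alpha_\ell)\,d\tau .
$$
Thus $p_\ell$ is the average of $p$ over $(Q_\ell,Q_\ell+\alpha_\ell)$. These intervals partition $[0,1]$ up to endpoints, so
$$
\sum_\ell\alpha_\ell p_\ell=\delta e. \tag{5}
$$
At most $k-1$ of the intervals contain one of the points $1/k,\dots,(k-1)/k$. For every other $\ell$, the vector $p_\ell$ is an average of points on one segment, so $p_\ell\in\mathcal S$.

With $p_0=0$, define
$$
A(y)=\sum_{m=1}^N b_m\,(p_m-p_{m-1})^\top .
$$
For $m\ge2$, put $\Delta_\tau=(1-\tau)\alpha_{m-1}+\tau\alpha_m$. Then
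$$
p_m-p_{m-1}=\int_0^1\!\!\int_0^1\Delta_\tau\;p'(Q_{m-1}+\tau\alpha_{m-1}+\sigma\Delta_\tau)\,d\sigma\,d\tau .
$$
The argument of $p'$ is a combination of the $\alpha_j$ with coefficients in $[0,1]$, so it is tame. Therefore $p_m-p_{m-1}$ has norm $O(\alpha_{m-1}+\alpha_m)$, and its derivatives are bounded by $\mathrm{poly}\cdot(\alpha_{m-1}+\alpha_m)$. The term $p_1$ is tame and has norm at most one.

Summing over $m$ shows that $A$ is tame, that $\|A\|=O(\sqrt D)$, and that $\sum_m\|p_m-p_{m-1}\|=O(1)$. By (4), $A^\top x_\ell=p_\ell+O(1/D)$. Together with (5), this gives
$$
A^\top\nabla H_\ell=p_\ell-\delta e+O(1/D),
$$
which proves item 2. ∎

Next we realize a metric in which the length of a gradient is essentially the length of its projection. Put
$$
P(y)=A(y)A(y)^\top+D^{-2}I .
$$

**Lemma 2.** *There are a number $1\le\omega\le\mathrm{poly}$ and a tame map $\Theta:\mathbb R^{d_0}\to\mathbb R^{d_1}$ with $d_1\le D^{O(k)}$ such that the Jacobian $J(y)$ of $\Gamma(y)=(y/\omega,\Theta(y))$ satisfies*
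$$
(1-o(1))P^{-1}\preceq J^\top J\preceq(1+o(1))P^{-1}.
$$

*Proof.* We first find a multiset $\Xi\subset\mathbb R^{d_0}$ of $D^{O(k)}$ vectors, each of norm at most $D^2\sqrt{d_0}$, with the following property. For every $B\in\mathbb R^{d_0\times k}$ with $\|B\|\le D$, the probability weights $\pi_\xi\propto e^{-\|B^\top\xi\|^2/2}$ on $\Xi$ satisfy
$$
\Big\|\sum_{\xi\in\Xi}\pi_\xi\,\xi\xi^\top-(BB^\top+D^{-2}I)^{-1}\Big\|\le D^{-3}. \tag{6}
$$

For $\xi\sim\mathcal N(0,D^2I)$ and a unit vector $v$, Gaussian integration gives
$$
Z:=\mathbb E\,e^{-\|B^\top\xi\|^2/2}=\det(I_k+D^2B^\top B)^{-1/2}\ge D^{-3k},
$$
$$
\mathbb E\big[e^{-\|B^\top\xi\|^2/2}\langle\xi,v\rangle^2\big]=Z\;v^\top(BB^\top+D^{-2}I)^{-1}v .
$$
Conditioning on $\|\xi\|\le D^2\sqrt{d_0}$ changes both expectations by $e^{-\Omega(D^2)}$. On this ball, both integrands are bounded by poly and are poly-Lipschitz in $(B,v)$.

Put $\zeta=D^{-3k-6}$. A net of mesh $\zeta/\mathrm{poly}$ for the pairs $(B,v)$ has size $\exp(O(d_0\log D))$. By Hoeffding's inequality and a union bound, some sample $\Xi$ of size $\mathrm{poly}\cdot\zeta^{-2}=D^{O(k)}$ approximates both expectations within $\zeta$ for all $(B,v)$. The ratio of the second expectation to the first is at most $D^2$. So the empirical ratio differs from it by at most $\zeta(1+D^2)/(Z-\zeta)\le D^{-3}$. This proves (6).

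For large $D$ we have $\|A(y)\|\le D$. Let $\pi_\xi(y)$ be the weights for $B=A(y)$. Their logits are tame, so the softmax fact applies. Define
$$
\Theta(y)=\frac1\omega\Big(\sqrt{\pi_\xi(y)}\cos(\omega\langle\xi,y\rangle),\ \sqrt{\pi_\xi(y)}\sin(\omega\langle\xi,y\rangle)\Big)_{\xi\in\Xi}.
$$
For a unit vector $v$, differentiation gives
$$
\|Jv\|^2=\sum_\xi\pi_\xi\langle\xi,v\rangle^2+\frac1{\omega^2}\Big(1+\sum_\xi(\partial_v\sqrt{\pi_\xi})^2\Big).
$$
The last bracket is at most poly, independently of $\omega$. Choose $\omega\le\mathrm{poly}$ so that the last term is at most $D^{-3}$. Then $\|J^\top J-P^{-1}\|\le2D^{-3}$. Since $\|P\|=O(D)$, the claimed comparison follows.

Finally, each derivative of the coordinate pair indexed by $\xi$ is bounded by $\mathrm{poly}\cdot\sqrt{\pi_\xi}$. Summing squares shows that $\Theta$ is tame. ∎

Let $d=d_0+d_1$, and write each $w\in\mathbb R^d$ as $w=(y/\omega,z)$. The gradient of $H_\ell$ along the image of $\Gamma$ is the tame vector field
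$$
g_\ell(y)=J(J^\top J)^{-1}\nabla H_\ell(y).
$$
It lies in the range of $J$ and satisfies $J^\top g_\ell=\nabla H_\ell$. We now extend the losses to all of $\mathbb R^d$.

**Lemma 3.** *There are smooth functions $\tilde F_\ell\ge0$ on $\mathbb R^d$, with $\tilde F_\ell(0)$ and $\|\nabla^2\tilde F_\ell\|$ at most poly, and a vector field $\nu(w)$ independent of $\ell$, such that $J(y)^\top\nu(w)=0$ and*
$$
\|\nabla\tilde F_\ell(w)-g_\ell(y)-\nu(w)\|\le\delta\,W(w),\qquad W:=\sqrt{1+\|\nu\|^2}.
$$

*Proof.* Put $r=z-\Theta(y)$, so that $w-\Gamma(y)=(0,r)$. Define
$$
E_\ell(w)=H_\ell(y)+\frac{\langle g_\ell(y),\,w-\Gamma(y)\rangle}{\sqrt{1+\|r\|^2}} .
$$
The map $r\mapsto r/\sqrt{1+\|r\|^2}$ and its derivatives have dimension-free bounds. The derivatives of $y$ and $r$ with respect to $w$ are tame. Hence some $1\le\Lambda\le\mathrm{poly}$ bounds $\|g_\ell\|$, $\|\nabla E_\ell\|$ and $\|\nabla^2E_\ell\|$ everywhere.

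At a point with $r=0$, consider a displacement $\dot w$, which changes $y$ by $\dot y$. The derivative of $E_\ell$ along it is
$$
\langle\nabla H_\ell,\dot y\rangle+\langle g_\ell,\dot w-J\dot y\rangle=\langle g_\ell,\dot w\rangle .
$$
Thus $\nabla E_\ell(\Gamma(y))=g_\ell(y)$, and for every $w$,
$$
\|\nabla E_\ell(w)-g_\ell(y)\|\le\Lambda\min\{\|r\|,2\}. \tag{7}
$$

Set
$$
\Phi(w)=\frac{3\Lambda}{\delta}\sqrt{(\delta/\Lambda)^2+\|r\|^2},\qquad \nu=\nabla\Phi,\qquad \tilde F_\ell=E_\ell+\Phi+\Lambda .
$$
Since $E_\ell\ge-\Lambda$, we have $\tilde F_\ell\ge0$. Its value at the origin and its Hessian are bounded by poly.

The function $\Phi$ is constant on the translate $\{\Gamma(y')+(0,r):y'\in\mathbb R^{d_0}\}$, whose tangent space at $w$ is the range of $J(y)$. So $J^\top\nu=0$.

If $\|r\|\le\delta/\Lambda$, the error in (7) is at most $\delta$. Otherwise the $z$-component of $\nu$ has norm at least $3\Lambda/(\sqrt2\,\delta)\ge2\Lambda/\delta$, and the error is at most $2\Lambda\le\delta\|\nu\|$. ∎

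**The answers.** For $j\in[k]$, let $a_j=JAv_j$. Since $A^\top P^{-1}A\preceq I$, Lemma 2 gives $\|a_j\|\le1+\eta_D$ for some positive sequence $\eta_D\to0$. Define
$$
u_j(w)=\frac{a_j(y)+\nu(w)}{(1+\eta_D)\,W(w)} .
$$
As $a_j\perp\nu$, we have $\|u_j\|\le1$. Split the $M$ rules into $k$ groups of size at most $q$, and let group $j$ output $u_j(w)$. This *default answer* does not depend on $\ell$.

Let $\ell$ be regular at $y$, so that $A^\top\nabla H_\ell$ is within $\delta+o(1)$ of some segment $[e,s_i]$. By (3), for $j\ne i$,
$$
\langle a_j,g_\ell\rangle=\langle v_j,A^\top\nabla H_\ell\rangle\ge\gamma_0-\delta-o(1).
$$
By Lemmas 1 and 2,
$$
\|g_\ell\|^2\le(1+o(1))\big(\|A^\top\nabla H_\ell\|^2+D^{-2}\|\nabla H_\ell\|^2\big)\le(1+\delta+o(1))^2 .
$$
Both $a_j$ and $g_\ell$ are orthogonal to $\nu$. Hence, for large $D$,
$$
\langle u_j,g_\ell+\nu\rangle=\frac{\langle a_j,g_\ell\rangle+\|\nu\|^2}{(1+\eta_D)W}\ge(\gamma_0-2\delta)W,\qquad\|g_\ell+\nu\|\le(1+2\delta)W.
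$$

Put $\beta(w)=(\gamma_0-3\delta)W=(\gamma+3\delta)W$. Lemma 3 gives $\|\nabla\tilde F_\ell\|\le(1+3\delta)W$, and then
$$
\langle u_j(w),\nabla\tilde F_\ell(w)\rangle\ \ge\ \beta(w)\ \ge\ \gamma\|\nabla\tilde F_\ell(w)\|\qquad(j\ne i). \tag{8}
$$
Only group $i$ can fail, so the default answer is valid. Since $k\ge2$, inequality (8) also shows that $\|\nabla\tilde F_\ell(w)\|\ge\beta(w)>\gamma$.

**Scaling and counting.** By Lemma 3, there is an absolute constant $a\ge1$ such that $F_\ell=\tilde F_\ell/D^a$ belongs to $\mathcal F_d$ for all large $D$. Take $D=\lfloor(\gamma/\epsilon)^{1/a}\rfloor$. Then $d\le\epsilon^{-O(k)}$, and $\|\nabla F_\ell(w)\|>\epsilon$ whenever $\ell$ is regular.

Draw $\ell$ uniformly from $[N]$. The adversary returns the default answer when $\ell$ is regular at the query. Otherwise every rule returns the normalized gradient, or zero if the gradient vanishes.

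Fix the server's random choices and run it for $T$ rounds against the default answers. The resulting queries do not depend on $\ell$, and at most $(k-1)T$ indices are irregular at one or more of them. For every other index, the actual run is the same and reaches no $\epsilon$-stationary point.

Averaging, some $\ell$ has success probability at most $(k-1)T2^{-D}$. For $c=1/(2a)$ and small $\epsilon$, this is at most $T\exp(-\epsilon^{-c})$. ∎

### A.3 Proof of Corollary 1

If $\|x-g\|^2\le(1-\gamma^2)\|g\|^2$, then
$$
2\langle x,g\rangle\ge\|x\|^2+\gamma^2\|g\|^2\ge2\gamma\|x\|\|g\|.
$$
Also, $x=0$ forces $g=0$. So normalizing the nonzero messages gives a valid answer, and Proposition 1(a) applies.

For the lower bound, let group $j$ send $\beta(w)u_j(w)/D^a$ by default, and let all workers send the exact gradient when $\ell$ is irregular. The default messages do not depend on $\ell$. For regular $\ell$, $j\ne i$ and $g=\nabla\tilde F_\ell(w)$, inequality (8) gives
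$$
\|\beta u_j-g\|^2\le\|g\|^2-\beta^2\le(1-\gamma^2)\|g\|^2 .
$$
The counting argument is unchanged. ∎

### A.4 Proof of Theorem 2

It suffices to describe a phase that halves the radius $R$ of a ball, centered at $w_0$, that contains the minimizer.

**The phase.** Build a tree of pairs $(w,h)$ with root $(w_0,LR^2)$. A node with $h\le\mu R^2/16$ is a leaf. At any other node, query $w$ and let $\bar u$ be the mean of the outputs. For each of the $2M+1$ moves
$$
(v,\theta)=(\bar u,\gamma/4)\qquad\text{or}\qquad(v,\theta)=\big(\pm u_m,\,1/(8t)\big),
$$
create the child
$$
w'=w-\frac{\theta\sqrt{2\mu h}}{2L}\,v,\qquad h'=\Big(1-\frac{\theta^2}{2\kappa}\Big)h .
$$
Call a function *consistent* if it is $\mu$-strongly convex with $L$-Lipschitz gradient, has its minimizer in the ball, and makes every recorded answer valid. The true objective is consistent. Output the minimizer of any consistent function.

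**Correctness.** Let $F$ and $G$ be consistent, with minimizers $w_F$ and $w_G$. Put
$$
E=F-\min F+G-\min G,\qquad S=\|\nabla F\|+\|\nabla G\|.
$$
Strong convexity gives $S\ge\sqrt{2\mu E}$.

We claim that every queried node has a move with $\langle v,\nabla E\rangle\ge\theta S$. At least $M-2q\ge1$ rules are good for both gradients, and these satisfy $\langle u_m,\nabla E\rangle\ge\gamma S$.

If $q/M>1/4$, then $1/(8t)<\gamma$, and any such rule works. Suppose instead that $q/M\le1/4$ and that no move $-u_m$ works. Then every output has $\langle u_m,\nabla E\rangle\ge-S/(8t)$, so
$$
\langle\bar u,\nabla E\rangle\ge\Big(1-\frac{2q}M\Big)\gamma S-\frac{2q}M\cdot\frac S{8t}\ge\frac{\gamma S}4 .
$$
This proves the claim.

Follow such moves from the root. We show that $E(w)\le h$ along this path. It holds at the root by smoothness. Since $\nabla E$ is $2L$-Lipschitz,
$$
E(w')\le E(w)-\frac{\theta^2}{\kappa}\sqrt{hE(w)}+\frac{\theta^2h}{2\kappa}.
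$$
The right side is convex in $E(w)\in[0,h]$. It equals $h'$ at $E(w)=h$, and equals $\theta^2h/(2\kappa)\le h'$ at $E(w)=0$. So $E(w')\le h'$.

At the leaf of this path,
$$
\frac\mu4\|w_F-w_G\|^2\le\frac\mu2\big(\|w-w_F\|^2+\|w-w_G\|^2\big)\le E(w)\le\frac{\mu R^2}{16}.
$$
Hence $\|w_F-w_G\|\le R/2$, as required.

**Number of rounds.** On the path to a queried node, $\sum\theta^2\le2\kappa\ln(16\kappa)$. The path therefore has at most $n_1=32\kappa\ln(16\kappa)/\gamma^2$ mean moves and at most $n_2=128t^2\kappa\ln(16\kappa)$ other moves. It is determined by those other moves and by the lengths of the runs of mean moves around them. So a phase makes at most $(2M(n_1+1))^{n_2+1}$ queries, which gives the stated bound.

**Necessity of a majority.** If $M\le2q$, split the rules into two groups of size at most $q$. Take the two objectives $\frac\mu2\|w-w^\pm\|^2$, where $w^+$ and $w^-$ are antipodal points of the ball. Let each group return the normalized gradient of one objective. Every answer is valid for both, and no output is within $\epsilon<R$ of both minimizers. ∎

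### A.5 Proof of Theorem 3

Let $k=\lceil M/q\rceil\le2M/q$, $K=16k$ and $\tau=1/(4K)$. Since $s\ge1$, we have $t=q/(\gamma M)$, and the choice of $s$ gives
$$
4\gamma\sqrt s\le\frac{q}{128M}\le\tau .
$$
In particular, $\gamma\le1/2$.

By scaling, assume $R=\sqrt s$. Divide the coordinates into $s$ blocks of size $K$. Let $w^*$ have a single one in each block, in independent uniform positions, and zeros elsewhere. Split the rules into $k$ groups of size at most $q$.

For a query $w$, call a coordinate *heavy* if its value is at least $\tau$, and *light* otherwise. The default answer is given by the first case that applies.

1. **$\|w\|>3\sqrt s$.** Every rule returns $w/\|w\|$. Its inner product with $w-w^*$ is at least $\|w\|-\sqrt s\ge\frac12\|w-w^*\|$.
2. **Some block has $k$ heavy coordinates.** The $k$ groups return the corresponding basis vectors. All but at most one of them have inner product at least $\tau$ with $w-w^*$.
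3. **Otherwise.** Every rule returns $-\mathbf 1_{\rm light}/\sqrt{sK}$. If at least half of the ones of $w^*$ are at light coordinates, the inner product is at least $(s/2-sK\tau)/\sqrt{sK}\ge\tau$.

In cases 2 and 3, $\gamma\|w-w^*\|\le4\gamma\sqrt s\le\tau$. So the default answer can be invalid only in case 3, and only if more than half of the ones are at heavy coordinates. Each block then has fewer than $K/16$ heavy coordinates. For a fixed query, this event has probability at most $2^s16^{-s/2}=2^{-s}$. When it occurs, the adversary returns the normalized gradient instead.

Fix the server's random choices and run it against the default answers. Its queries and output are independent of $w^*$, and the actual run differs with probability at most $T2^{-s}$.

Any two candidates for $w^*$ within $\sqrt s/2$ of the fixed output agree in at least $s/2$ blocks. So these candidates have total probability at most $2^sK^{-s/2}\le2^{-s}$. Adding the two bounds and averaging over the server's random choices completes the proof. ∎
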